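# No Oracle Needed: Optimal Frequency Estimation in Randomly Ordered Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency estimation is a standard test case for algorithms with predictions. Schmierer and Bercea recently showed that, on a Zipfian stream of length $N$ over $n$ elements, CountSketch++ with $B$ words and no predictions has weighted error $O\big(\frac{N}{\log^2 n}\cdot\frac{\log B}{B}\big)$. This is a factor $\log B$ above the guarantee for a perfect heavy-hitter oracle. We show that if the stream is randomly ordered, or if two passes are allowed, the optimal error is $\Theta\big(\frac{N}{\log^2 n}\cdot\frac{\log\log n}{B\log n}\big)$ for $\log n\le B\le n^{1-\Omega(1)}$. We then drop the Zipfian assumption. For *every* frequency vector, one pass in random order with $O(k/\varepsilon+\log n)$ words comes within a factor $1+\varepsilon$ of counting the true top $k$ elements exactly. With one pass in worst-case order, the algorithm behind this result retains the CountSketch++ bound and matches the oracle for every Zipf exponent below one.

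## 1 Introduction

A frequency estimation algorithm reads $N$ elements from $[n]$ and must afterwards report, from a small memory, how often each element occurred. Real streams tend to be skewed, so it helps to know the frequent elements in advance. Hsu et al. [2] proposed obtaining them from a learned *heavy-hitter oracle*.

Schmierer and Bercea [1] asked how much this oracle is worth. Sharpening [3], they proved that CountSketch++ (CS++) with $B\ge\log n$ words has expected weighted error

$$O\left(\frac{N}{\log^2 n}\cdot\frac{\log B}{B}\right)\tag{1}$$

when $f_i\propto 1/i$. They also showed that, given a perfect oracle, the factor $\log B$ disappears if one counts the predicted elements and answers zero elsewhere. They call this the *Trivial Alternative*, and they leave less skewed distributions as an open question.

**Where the logarithm comes from.** CS++ makes about the same additive error on each of the $B$ most frequent elements, and their weights form a harmonic sum. We instead make the error *inversely proportional* to the frequency. In random order, a more frequent element stands out from the rest after fewer of its own arrivals, and from then on it can be counted exactly.

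**Our contributions.** None of our algorithms uses predictions.

- We improve (1) by a factor $\log B\cdot\log n/\log\log n$, with one pass in random order or two passes in any order. We prove a matching lower bound.
- In the same two settings, our algorithm *Cascade* matches the Trivial Alternative up to a factor $1+\varepsilon$ on every frequency vector.
- With one pass in any order, Cascade extends (1) to all frequency vectors. For Zipf exponents in $(1/2,1)$, its error is optimal among all algorithms. For exponents above one, we show that no one-pass algorithm matches the oracle in worst-case order.

For exponent exactly one and a single pass in worst-case order, we recover (1) and do not improve its rate.

**Paper outline.** Sections 2 and 3 give the model and earlier work. Section 4 states the tight bound for Zipfian streams, and Section 5 treats general distributions. Section 6 describes Cascade, and Section 7 concludes. Proofs are in the appendices.

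## 2 Preliminaries

**Streams.** As in [1], streams consist of insertions. Element $i$ has frequency $f_i$ and estimate $\hat f_i$. In the analysis we number the elements so that $f_1\ge\dots\ge f_n$. Algorithms do not know this numbering. A stream is in *random order* if it is a uniformly random arrangement of a fixed multiset. For example, an i.i.d. stream is in random order once we condition on its frequencies. Streams are always independent of the algorithm's coins.

**Space.** We assume $N\le n^{O(1)}$, and a word has $\Theta(\log n)$ bits. Our space bounds include the seeds of all hash functions. Logarithms are base two.

**Estimation error.** Following [1–4],

$$\textit{Weighted Error}=\frac1N\sum_{i\in[n]}f_i\,|\hat f_i-f_i|.$$

We write $R_k=\sum_{i>k}f_i^2$. With a perfect oracle for the top $k$ elements, the Trivial Alternative has weighted error exactly $R_k/N$.

**Zipfian distribution.** A stream is *$\alpha$-Zipfian* if, for some $A>0$, we have $A/(2i^\alpha)\le f_i\le A/i^\alpha$ for all $i\in[n]$. The slack allows for rounding. *Zipfian* alone means $\alpha=1$, in which case $A=\Theta(N/\log n)$ and $R_k\le A^2/k$. Hidden constants may depend on $\alpha$.

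**A maximal inequality.** We use the following result of Braverman et al.

**Theorem 2.1** ([5, Theorem 1]). *Let $g(t)$ be the frequency vector of the first $t$ arrivals of a fixed stream, and let $g$ be its final frequency vector. If $s\in\{-1,1\}^n$ has uniform, 4-wise independent entries, then $\mathbb E\max_t|\langle s,g(t)\rangle|\le 23\|g\|_2$.*

## 3 Related work

**The learned approach.** Hsu et al. [2] introduced heavy-hitter oracles for this problem. Aamand et al. [3] designed CS++ and its learned version, and [4] obtained the same learned bound with Misra–Gries. Table 1 compares these results and [1] with ours. CS++ is a linear sketch, so it gains nothing from random order.

*Table 1: Expected weighted error on Zipfian streams with $O(B)$ words, in units of $N/\log^2 n$.*

| Algorithm | Weighted error | Setting | Predictions? | Reference |
|---|---|---|---|---|
| CountSketch | $\Theta(\log n/B)$ | any order | No | [3] |
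| CS++ | $O(\log B/B)$ | any order | No | [1] |
| Learned CS++, learned Misra–Gries, Trivial Alternative | $O(1/B)$ | any order | Yes | [3], [4], [1] |
| Cascade | $O(1/B)$ | random order or two passes | No | Theorem 5.1 |
| Packed Cascade | $O\big(\frac{\log\log n}{B\log n}\big)$ | random order or two passes | No | Theorem 4.1 |
| Every algorithm | $\Omega\big(\frac{\log\log n}{B\log n}\big)$ | any number of passes | Charged to the space | Theorem 4.2 |

**Heavy hitters.** BPTree [5] finds all elements with $f_i^2\ge\|f\|_2^2/B$ using $O(B\log B)$ words, in any order. Frequent elements in random order were studied as early as [8]. Braverman, Garg and Woodruff [6] showed that $O(B)$ words suffice in random order when $B=O(2^{\sqrt{\log n}})$. Velusamy and Yu [7] extended this to partially random order, given $\|f\|_2$ and a random oracle. These guarantees use one threshold for all elements, whereas we need an expected error that shrinks as $f_i$ grows.

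**Borrowed techniques.** Our detector is a minor variant of the routine HH1 from [5]. Counting an element exactly after admitting it is the idea of Sample and Hold [9]. Geometrically shrinking hash tables come from iterative sparse recovery [10]. Our alarm is a subsampled AMS sketch [11], similar in purpose to the tail estimator of [3]. Shortening counters by sampling, and names by hashing, follows [12]. The lower bound in Theorem 4.2 adapts the counting argument for approximate membership [13].

## 4 The optimal error on Zipfian streams

Our main result improves on both (1) and the learned bounds in Table 1.

**Theorem 4.1.** *Let $\log n\le B\le n$. There is an algorithm that uses $O(B)$ words, receives no predictions, is not told $N$, and on every Zipfian stream in random order achieves, in one pass,*

$$\mathbb E[\textit{Weighted Error}]=O\left(\frac{N}{\log^2 n}\cdot\frac{\log\log n}{B\log n}\right).$$

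*The same bound is achievable in arbitrary order with two passes.*

The proof is in Appendix C. In [1], matching the learned algorithms of budget $B$ takes $O(B\log B)$ words. In our settings, $O(B\log\log n/\log n+\log n)$ words suffice. No further asymptotic improvement in the error is possible.

**Theorem 4.2.** *Fix $\varepsilon>0$ and $\alpha\in(1/2,1]$. Let $n$ be sufficiently large and $1\le B\le n^{1-\varepsilon}$. Take any $\alpha$-Zipfian frequency vector and permute the names of its elements uniformly at random. Every algorithm that answers queries from $O(B)$ words has*

$$\mathbb E[\textit{Weighted Error}]=\begin{cases}\Omega\left(\dfrac{N}{\log^2 n}\cdot\dfrac{\log\log n}{B\log n}\right)&\text{if }\alpha=1,\\[2mm] \Omega(R_B/N)&\text{if }\alpha<1.\end{cases}$$

*This holds in every order, even with free random bits and with unlimited passes and memory before the queries begin.*

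The proof is in Appendix D. The theorem also covers learned algorithms whose oracle is charged to the space budget, which is the accounting advocated in [1].

## 5 Matching the perfect oracle on every distribution

The main ingredient of Theorem 4.1 makes no assumption on the frequencies. In this section $C$ is an absolute constant and $\log n\le B\le n$. Cascade with parameter $B$ uses $O(B)$ words and always returns $0\le\hat f_i\le f_i$.

**Theorem 5.1.** *For every frequency vector, one pass of Cascade in random order gives*

$$f_i\cdot\mathbb E[f_i-\hat f_i]\le C\,\frac{R_B}{B}\qquad\text{for all }i\le B.\tag{2}$$

*Consequently, for every $k\le B$,*

$$\mathbb E[\textit{Weighted Error}]\le\left(1+\frac{Ck}{B}\right)\frac{R_k}{N}.$$

*Both bounds hold in arbitrary order if a second pass recounts the stored elements.*

The proof is in Appendix B. Thus $O(k/\varepsilon+\log n)$ words replace a perfect top-$k$ oracle, up to a factor $1+\varepsilon$ in the error. By Theorem 4.2 with $\alpha=3/4$, the linear dependence on $k$ is necessary.

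We derive Theorem 5.1 by applying the following worst-case bound, proved in Appendix A, to prefixes of the stream.

**Theorem 5.2.** *For every stream in any order and every element $i$, one pass of Cascade gives*

$$\mathbb E\big[(f_i-\hat f_i)^4\big]\le C\,(R_B/B)^2.$$

**Corollary 5.3.** *In any order, one pass of Cascade has expected weighted error*

$$O\Big(\frac1N\Big(R_B+\sqrt{R_B/B}\,\sum_{i\le B}f_i\Big)\Big).$$

*On Zipfian streams this gives (1). On $\alpha$-Zipfian streams with $0<\alpha<1$ and $B\le n/2$, it gives $O(R_B/N)$.*

**Proof.** Use Theorem 5.2 for $i\le B$, and $0\le\hat f_i\le f_i$ for $i>B$. If $\alpha=1$, then $\sqrt{R_B/B}\le A/B$ and $\sum_{i\le B}f_i=O(A\log B)$. If $\alpha<1$, then $\sum_{i\le B}f_i=O(AB^{1-\alpha})=O(Bf_{2B})$ and $f_{2B}\le\sqrt{R_B/B}$. ∎

For exponents below one, Cascade therefore matches the oracle in every order. For exponents above one, the order matters.

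**Proposition 5.4.** *Fix $\alpha>1$ and let $B\le cn/\log n$ for a sufficiently small constant $c$. For every one-pass algorithm with $O(B)$ words and no predictions, there is an $\alpha$-Zipfian stream on which*

$$\mathbb E[\textit{Weighted Error}]=\Omega\left(\frac{B^{\alpha-1}}{\log^\alpha n}\cdot\frac{R_B}{N}\right).$$

The proof is in Appendix D. In particular, the one-pass part of Theorem 5.1 cannot hold in worst-case order.

## 6 Cascade

Cascade keeps a table of counters. It answers a query with the element's counter, or with zero if there is none. Admission to the table is decided in *phases*, each with a threshold $\theta$ that doubles from one phase to the next.

**Parameters.** Let $\delta=1/64$ and $\gamma=\delta^2/1600$, and let $D$ be the constant of Lemma A.1. Let $w=2^L$ be the smallest power of two that is at least $192D^2B/\gamma$. In a phase with threshold $\theta$, put

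$$b_\ell=w/2^\ell,\qquad\theta_\ell=2^\ell\theta\qquad(0\le\ell\le L).$$

**The levels.** A *detector* (Lemma A.1) reads a stream and names at most one element. It is likely to name an element that dominates its input.

A phase has independent levels $0,\dots,L-1$. Level $\ell$ hashes elements pairwise independently into $b_\ell$ buckets. Each bucket holds an independent detector with threshold $\theta_\ell$. An arrival at level $\ell$ is given to its bucket's detector. It is then *forwarded* to the next level, unless that detector has named this element, now or earlier.

**The alarm.** Let $g^\ell(t)$ be the frequency vector of the arrivals that reach level $\ell$ between the start of the phase and time $t$. The vector $g^L(t)$ counts those forwarded by the last level. Define the *load* by

$$\Phi_\ell(t)=\frac1{b_\ell}\sum_j\min\left\{1,\frac{g^\ell_j(t)^2}{\theta_\ell^2}\right\},\qquad\Phi(t)=\sum_{\ell=0}^L\Phi_\ell(t).$$

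The *alarm* (Lemma A.3) is a small sketch that, with high probability, rings when $\Phi(t)\ge\delta$ and is silent when $\Phi(t)\le\gamma$.

**Algorithm 1: Cascade**

1. Count all elements exactly until the table has more than $2B$ counters. Set $\theta\gets1$.
2. Start a phase by deleting every counter smaller than $\theta$. If more than $2B$ counters remain, go to step 5.
3. Draw fresh levels and a fresh alarm.
4. For each arrival $j$:
   - Feed $j$ to level 0, whether or not it has a counter.
   - If a detector names $j$ and $j$ has no counter, create one with value zero.
   - If $j$ has a counter, increment it.
   - Update the alarm. If it rings, go to step 5.
5. End the phase, discard its levels and alarm, double $\theta$, and go to step 2.

## 7 Conclusion

One pass in random order gives essentially the accuracy of exact counting with a perfect heavy-hitter oracle, whatever the frequencies. On Zipfian streams it gives more, and we have determined the optimal error up to constants.

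The results have limitations. Unlike CS++, Cascade does not support deletions. Its constants are large, and we make no experimental claims. It would be interesting to know whether a simple sampling rule, such as SpaceR from [1], can be made to satisfy (2).

## A Analysis of Cascade in arbitrary order

Appendix C runs Cascade on much smaller inputs, so we work in slightly greater generality. Let $M\ge2$ be a known upper bound on the universe size and the stream length, and let $1\le B\le2M$. We show that Cascade uses $O((B+\log M)\log M)$ bits. The error bounds in this appendix and the next hold for all such $B$.

Write $\tau=\sqrt{R_B/B}$ and $e_i=f_i-\hat f_i$.

**Proof intuition.** While the load is small, each level stops a given element with good probability. A phase therefore loses only $O(\theta)$ arrivals of that element. Once $\theta\ge\tau$, the tail alone cannot create a large load, and the top $B$ elements are stopped before they can. The threshold is thus unlikely to grow far beyond $\tau$.

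### A.1 Building blocks

The first lemma and its proof follow [5].

**Lemma A.1 (Detector).** *There is an integer constant $D\ge1$ such that, for every integer $1\le\theta\le M^{O(1)}$, an $O(\log M)$-bit algorithm has the following guarantee. If its input has frequency vector $g$ with $g_i\ge D\theta$ and $\sum_{j\ne i}g_j^2\le\theta^2$, then with probability at least $1-\delta$ it names $i$ no later than the $D\theta$-th arrival of $i$.*

**Proof.** Let $d=\lceil\log(2\theta^2/\delta)\rceil\le10\theta$, and let $T_r=K\theta(3/4)^r$ for a large integer constant $K$. Draw pairwise independent labels $h(j)\in\{0,1\}^d$ and, independently, 4-wise independent signs $s_j$.

The detector chooses bits $\beta_1,\dots,\beta_d$ in $d$ rounds. Round $r$ starts with $Z_0=Z_1=0$. An arrival $j$ whose label begins with $\beta_1\cdots\beta_{r-1}$ adds $s_j$ to $Z_{h(j)_r}$. As soon as some $|Z_\beta|>2T_r$, the round ends with $\beta_r=\beta$. The detector names the element whose arrival ends round $d$.

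Let $J_{r,\beta}$ consist of the elements $j\ne i$ whose label agrees with $h(i)$ in the first $r-1$ bits and has $r$-th bit $\beta$. Each $j\ne i$ belongs to it with probability $2^{-r}$. Let $W_{r,\beta}$ be the largest absolute signed count of $J_{r,\beta}$ over any time interval. An interval is a difference of two prefixes, so Theorem 2.1 and Jensen's inequality give $\mathbb EW_{r,\beta}\le46\,\theta\,2^{-r/2}$. For large enough $K$,

$$\Pr[\exists r,\beta:\ W_{r,\beta}>T_r]\le\frac{92}{K}\sum_{r\ge1}\left(\frac4{3\sqrt2}\right)^r\le\frac\delta2.$$

At most $\theta^2$ other elements occur. The probability that one of them has label $h(i)$ is at most $\theta^22^{-d}\le\delta/2$.

Suppose neither event happens, and suppose the first $r-1$ chosen bits agree with $h(i)$. In round $r$, the counter that does not receive $i$ stays at most $T_r$ in absolute value. The other exceeds $2T_r$ in absolute value once $i$ has arrived more than $3T_r$ times in the round. So $\beta_r=h(i)_r$, and the round uses at most $3T_r+1$ arrivals of $i$.

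By induction, all rounds finish within $9K\theta+d\le(9K+10)\theta$ arrivals of $i$. The named element has label $h(i)$, so it is $i$. Take $D=9K+10$. ∎

**Lemma A.2 (Level).** *On a fixed input with frequency vector $g$, level $\ell$ forwards more than $D\theta_\ell$ arrivals of $i$ with probability at most $\delta+\phi$, where $\phi=b_\ell^{-1}\sum_j\min\{1,g_j^2/\theta_\ell^2\}$.*

**Proof.** We may assume $g_i>D\theta_\ell$. The sum of $\min\{1,g_j^2/\theta_\ell^2\}$ over the other elements in the bucket of $i$ has expectation at most $\phi$. With probability at least $1-\phi$, it is less than one. Their squared frequencies then sum to less than $\theta_\ell^2$, and Lemma A.1 applies. ∎

For the analysis, let the levels and alarm of each phase keep running until time $N$, without affecting the table after the phase ends. Call the alarm *sound* if, at all these times, it rings whenever $\Phi(t)\ge\delta$ and is silent whenever $\Phi(t)\le\gamma$.

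**Lemma A.3 (Alarm).** *There is an alarm with $O(\log^2M)$ bits that is sound with probability at least $1-M^{-5}$. It never rings if $\theta>32M$.*

**Proof.** For $a=(\ell,j)$ with $0\le\ell\le L$, put $y_a=g_j^\ell(t)/\theta_\ell$. Draw pairwise independent indicators $\xi_a$ with mean $1/b_\ell$, by thresholding a pairwise independent hash into $[w]$. Independently draw 4-wise independent signs $s_a$. Maintain

$$Z=\sum_a\xi_as_ay_a,$$

which takes $O(\log M)$ bits. Condition on the levels, fix $t$, and write $\Phi=\Phi(t)$.

**Case 1: $\Phi\le\gamma$.** Use a union bound for the coordinates with $y_a\ge1$, and Markov's inequality for the square of the remaining sum. This gives

$$\Pr[Z^2\ge\delta/4]\le\sum_{y_a\ge1}\mathbb E\xi_a+\frac4\delta\sum_{y_a<1}y_a^2\,\mathbb E\xi_a\le\frac{4\Phi}\delta\le\frac\delta{400}.$$

**Case 2: $\Phi\ge\delta$.** The variable $V=\sum_a\xi_a\min\{1,y_a^2\}$ has mean $\Phi$ and second moment at most $\Phi+\Phi^2$. By the Paley–Zygmund inequality,

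$$\Pr[V\ge\Phi/2]\ge\frac{\Phi}{4(1+\Phi)}\ge\frac\delta8.$$

Given $\xi$, the variable $Z$ has second moment $\sigma^2\ge V$ and fourth moment at most $3\sigma^4$. A second application gives $\Pr[Z^2\ge\sigma^2/2\mid\xi]\ge1/12$. Hence $\Pr[Z^2\ge\delta/4]\ge\delta/96$.

The alarm keeps $O(\log M)$ independent copies of $Z$. It rings when at least a $\delta/200$ fraction of them satisfy $Z^2\ge\delta/4$. By Chernoff bounds, it errs at a given time with probability at most $M^{-6}$. A union bound over time proves the soundness claim. Finally, $|Z|\le2M/\theta$ always holds, and $\delta/4=(1/16)^2$. ∎

**Space.** A phase with $\theta>32M$ starts with an empty table and never ends. Thus $\theta\le64M$, and there are $O(\log M)$ phases. At any time Cascade holds $O(B)$ counters, $O(B)$ detectors, $L$ bucket hash functions and one alarm. This is $O((B+\log M)\log M)$ bits.

### A.2 One phase

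We regard the alarm of a phase that ends in step 2 as sound.

**Lemma A.4.** *Consider a phase with threshold $\theta$, and condition on the randomness of all earlier phases.*

1. *For each $i$ there is a random variable $Y_i\ge0$ with $\mathbb EY_i^4\le2(D\theta)^4$ such that, if the alarm is sound, the phase increases the error on $i$ by at most $3Y_i$.*
2. *If $\theta\ge\tau$, the probability that the alarm is sound and the phase reaches step 5 is at most $1/32$.*

**Proof.** If the phase ends in step 2, part 1 holds with $Y_i=\theta$. In that case more than $2B$ elements have frequency at least $\theta$. Then $R_B>B\theta^2$, so part 2 is vacuous. From now on assume that the levels are drawn.

For $\ell<L$, let $t_\ell\le N$ be the last time at which the nondecreasing function $\Phi_\ell$ is below $\delta$. Both $t_\ell$ and the input to level $\ell$ are determined by the earlier levels. Conditional on those levels, Lemma A.2 shows that the event

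$$E_{i,\ell}=\{g_i^{\ell+1}(t_\ell)>D\theta_\ell\}$$

has probability at most $2\delta=1/32$.

Let $\ell_i$ be the first $\ell<L$ for which $E_{i,\ell}$ fails, or $L$ if there is none. Put $Y_i=D\theta_{\ell_i}$. Since $E_{i,\ell}$ depends only on levels $0,\dots,\ell$, we have $\Pr[\ell_i\ge\ell]\le32^{-\ell}$. Therefore

$$\mathbb EY_i^4\le(D\theta)^4\sum_{\ell\ge0}(16/32)^\ell=2(D\theta)^4.$$

**Part 1.** We claim that $\Phi(t)<\delta$ implies $g_i^L(t)\le Y_i$. If $\ell_i<L$, then $t\le t_{\ell_i}$, and so

$$g_i^L(t)\le g_i^{\ell_i+1}(t_{\ell_i})\le Y_i.$$

If $\ell_i=L$, then $b_L=1$ and $\Phi_L(t)<1$ give $g_i^L(t)<\theta_L\le Y_i$.

An arrival goes uncounted only if every level forwards it. With a sound alarm, $\Phi<\delta$ holds just before the last arrival of the phase. Thus at most $Y_i+1$ arrivals of $i$ go uncounted. The deletion in step 2 loses less than $\theta$. The total is at most $3Y_i$.

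**Part 2.** Let $Q=R_B+\sum_{i\le B}Y_i^2$. Since $\theta\ge\tau$, we have $\mathbb EQ\le3D^2B\theta^2$. By Markov's inequality and the choice of $w$, the event $Q\le\gamma w\theta^2/2$ has probability at least $31/32$.

On this event, we show by induction that $\Phi_\ell(N)\le\gamma2^{-\ell-1}$ for $0\le\ell\le L$. Suppose this holds for all $\ell'<\ell$, so that $t_{\ell'}=N$ for those levels. If $\ell_i<\ell$, then $g_i^\ell(N)\le g_i^{\ell_i+1}(N)\le Y_i$. If $\ell_i\ge\ell$, then $\theta_\ell\le Y_i$. In both cases $\min\{g_i^\ell(N),\theta_\ell\}\le Y_i$. Use this for $i\le B$, and use $g_i^\ell(N)\le f_i$ for $i>B$. We obtain

$$\Phi_\ell(N)\le\frac{Q}{b_\ell\theta_\ell^2}=\frac{Q}{2^\ell w\theta^2}\le\gamma2^{-\ell-1}.$$

Hence $\Phi(t)\le\Phi(N)\le\gamma$ at all times, and a sound alarm never rings. ∎

### A.3 Proof of Theorem 5.2

If step 1 never finishes, then $e_i=0$. Otherwise more than $2B$ distinct elements occur, so $\tau>1$. Let $\theta^*<2\tau$ be the smallest power of two that is at least $\tau$.

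Let $\mathcal A_\theta$ be the event that the phase with threshold $\theta$ starts and all earlier alarms are sound. Part 2 of Lemma A.4 gives $\Pr[\mathcal A_{2^r\theta^*}]\le32^{-r}$ for $r\ge0$.

Let $\mathcal G$ be the event that all alarms are sound. By part 1, $e_i\mathbf 1_{\mathcal G}\le\sum_\theta3Y_i^{(\theta)}\mathbf 1_{\mathcal A_\theta}$, where the superscript indicates the phase. Each $\mathcal A_\theta$ is determined by earlier phases. Minkowski's inequality therefore gives

$$\big(\mathbb E[e_i^4\mathbf 1_{\mathcal G}]\big)^{1/4}\le4D\sum_\theta\theta\Pr[\mathcal A_\theta]^{1/4}\le4D\theta^*\Big(1+\sum_{r\ge0}2^{-r/4}\Big)=O(\tau).$$

The event $\mathcal G$ fails with probability $O(M^{-5}\log M)$, and always $e_i\le M$. Its complement thus contributes $O(1)=O(\tau^4)$ to $\mathbb Ee_i^4$. ∎

## B Matching the oracle

**Proof intuition.** By the $x$-th arrival of $i$, about an $x/f_i$ fraction of the stream has passed. Theorem 5.2 bounds the error on that prefix by about $\tau\sqrt{x/f_i}$. This is smaller than $x$ once $x\gg\tau^2/f_i$.

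**Proof of Theorem 5.1.** Fix $i\le B$ with $f_i>0$, and put $z=R_B/(Bf_i)$. We must show that $\mathbb Ee_i=O(z)$.

Generate the random order by giving each arrival an independent uniform timestamp in $[0,1]$. Fix a power of two $x\ge1$. Let $u$ be the timestamp of the $2x$-th arrival of $i$, or let $u=1$ if $2x>f_i$. The $y$-th smallest of $f_i$ uniform variables has mean $\frac{y}{f_i+1}$ and second moment $\frac{y(y+1)}{(f_i+1)(f_i+2)}$. In both cases, therefore,

$$\mathbb Eu\le2x/f_i,\qquad\mathbb Eu^2\le8x^2/f_i^2.\tag{3}$$

Suppose that $x\le e_i<2x$. Then the error on $i$ after the prefix ending at $u$ already equals $e_i$. This is immediate if $2x>f_i$. Otherwise, the final counter of $i$ was created at its $(e_i+1)$-th arrival, which lies in the prefix, and was never deleted.

For $j>B$, let $X_j$ be the frequency of $j$ in the prefix, and let $Q=\sum_{j>B}X_j^2$. The prefix has its own value of $R_B$, which is at most $Q$. Condition on the timestamps and apply Theorem 5.2 to the prefix. Markov's inequality gives

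$$\Pr[x\le e_i<2x]\le\frac{C\,\mathbb EQ^2}{B^2x^4}.\tag{4}$$

Given $u$, the $X_j$ are independent binomial variables with means $\mu_j=uf_j$. They satisfy

$$\mathbb E[X_j^2\mid u]\le f_j\mu_j=uf_j^2,\qquad\mathbb E[X_j^4\mid u]\le\mu_j+7\mu_j^2+6\mu_j^3+\mu_j^4\le15(\mu_j+\mu_j^4).$$

Frequencies are integers, so $\sum_{j>B}\mu_j\le uR_B$. Also $\sum_{j>B}\mu_j^4\le u^2R_B^2$. By independence,

$$\mathbb E[Q^2\mid u]\le\mathbb E[Q\mid u]^2+\sum_{j>B}\mathbb E[X_j^4\mid u]\le16u^2R_B^2+15uR_B.$$

With (3) and (4), this gives $\Pr[x\le e_i<2x]=O(z^2/x^2+z/x^3)$. Summing over powers of two $x\ge1$,

$$\mathbb Ee_i\le\sum_{x\le z}2x+\sum_{x>z}O\left(\frac{z^2}{x}+\frac z{x^2}\right)=O(z).$$

This proves (2) in random order.

With two passes, the error on $i$ is zero unless $i$ is missing from the table after the first pass, in which case it is $f_i$. A missing element has first-pass error $f_i$. By Theorem 5.2, the first-pass error has second moment $O(\tau^2)$, so this happens with probability $O(\tau^2/f_i^2)$. Again (2) follows.

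Finally, sum (2) over $i\le k$, use $e_i\le f_i$ for $i>k$, and note that $R_B\le R_k$. ∎

## C Packing Cascade into single words

We prove Theorem 4.1.

**Proof intuition.** One full-size copy of Cascade handles the elements of frequency at least $N/B$. For the other elements, we sample the stream, split it into $B$ parts, and shorten the names. A typical part then has polylogarithmic length and universe size. On such an input, a copy of Cascade with parameter about $\log n/\log\log n$ fits into $O(1)$ words. Theorem 5.1 applies to each part because it assumes nothing about the frequencies.

**Parameters.** Assume that $n$ is large and round $B$ up to a power of two. Let $\lambda$ be a power of two in $[\log n,2\log n)$. Put

$$b=\lceil\lambda/\log\lambda\rceil,\qquad m=Bb,\qquad T=N/B,\qquad\eta=NT/\lambda^3.$$

Since $N=\Theta(A\lambda)$, we have $\eta=\Theta(A^2/(B\lambda))=O(A^2/m)$. It suffices to produce answers $a_i$ with

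$$\mathbb E\sum_if_i|a_i-f_i|=O(A^2/m).\tag{5}$$

**The algorithm.** A *block* with rate $p$ samples stream positions pairwise independently with probability $p$. It also draws a 7-wise independent hash $h=(h_1,h_2):[n]\to[B]\times[\lambda^3]$. It runs $B$ independent small copies of Cascade, each with parameter $2b+1$ and $M=\lambda^{11}$.

A sampled arrival of $j$ sends the symbol $h_2(j)$ to copy $h_1(j)$. A copy that receives more than $\lambda^{11}$ symbols shuts down and answers zero. The block's estimate $\tilde f_j$ is the answer of copy $h_1(j)$ for the symbol $h_2(j)$, divided by $p$.

By Appendix A, each small copy takes $O((b+\log\lambda)\log\lambda)=O(\lambda)$ bits. A block therefore takes $O(B)$ words.

Since $N$ is unknown, we use blocks $r=0,1,\dots$. Block $r$ is created after $\lambda^{3r}$ arrivals, has rate $\min\{1,B\lambda^{3-3r}\}$, and is discarded when the stream length reaches $\lambda^{3r+6}$. At most two blocks exist at once. Queries use the block with $\lambda^{3r+3}\le N<\lambda^{3r+6}$. This block has missed at most $N/\lambda^3$ arrivals, and its rate satisfies

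$$\min\{1,\lambda^6/T\}\le p\le\lambda^9/T.\tag{6}$$

We also run a full-size Cascade with parameter $B$ on the whole stream. Write $\hat f_i$ for its estimates and $e_i=f_i-\hat f_i$ for its errors. The final answer is

$$a_i=\begin{cases}\hat f_i&\text{if }\hat f_i\ge T,\\ \min\{\tilde f_i,2T\}&\text{otherwise.}\end{cases}$$

In the two-pass version, every surviving copy recounts its stored elements on the same input as before. The stored seeds reproduce that input.

Let $f'\le f$ be the frequency vector of the suffix seen by the block used for queries. Call $i$ *light* if $f'_i<2T$.

**Lemma C.1.** *Conditional on $f'$, we have $\mathbb E\sum_{i\text{ light}}f'_i|\tilde f_i-f'_i|=O(A^2/m)$.*

**Proof.** Let $X_i$ be the number of sampled arrivals of $i$, and let $\Delta_i=|X_i/p-f'_i|$. By pairwise independence and (6),

$$\mathbb E\Delta_i^2=f'_i(1-p)/p\le f'_iT/\lambda^6.$$

For light $i$, this gives $\mathbb E\Delta_i\le\sqrt2\,T/\lambda^3$. Hence

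$$\sum_{i\text{ light}}f'_i\,\mathbb E\Delta_i\le\sqrt2\,\eta.\tag{7}$$

For $y\in[B]\times[\lambda^3]$, let $g_y=\sum_{j:h(j)=y}X_j$, and let $\hat g_y\in[0,g_y]$ be its estimate. Call a copy *bad* if it shuts down or if more than $2b+1$ elements $j\le m$ hash to it. Call it *good* otherwise. We bound three kinds of error.

**Case 1: overestimates.** We have $\tilde f_i-f'_i\le\Delta_i+(g_{h(i)}-X_i)/p$. The last term is nonnegative and has expectation at most $N/(B\lambda^3)$. By (7), overestimates contribute $O(\eta)$.

**Case 2: underestimates in bad copies.** Fix a light $i$. The expected input length of its copy is at most $p(2T+N/B)\le3\lambda^9$. That copy therefore shuts down with probability at most $3/\lambda^2$.

Given $h_1(i)$, the number of other elements $j\le m$ in the copy is a sum of 6-wise independent indicators with mean at most $b$. Its sixth central moment is $O(b^3)$. So it exceeds $2b$ with probability $O(b^{-3})=O(\lambda^{-2})$.

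An underestimate is at most $f'_i$. This case thus contributes at most

$$O(\lambda^{-2})\sum_i\min\{2T,A/i\}^2=O(AT/\lambda^2)=O(\eta).$$

**Case 3: underestimates in good copies.** Put $d_i=(g_{h(i)}-\hat g_{h(i)})/p$. The underestimate is at most $f'_i$ and at most $\Delta_i+d_i$. It is therefore at most $\Delta_i+\min\{f'_i,d_i\}$. Since $f'_i\le X_i/p+\Delta_i$, the weighted underestimate is at most

$$2f'_i\Delta_i+X_id_i/p.$$

The first terms are covered by (7). The second terms sum to at most $p^{-2}\sum_yg_y(g_y-\hat g_y)$, where $y$ ranges over the symbols of good copies.

Condition on $h$, the sampled positions, and the vector $X$. This determines which copies are good. If the stream is in random order, then so is the input of each copy. Thus Theorem 5.1 applies to every good copy, in either setting, with $k=2b+1$.

In a good copy, at most $2b+1$ symbols are images of elements $j\le m$. Removing those symbols bounds the copy's value of $R_{2b+1}$. The conditional expectation of the second terms is therefore at most a constant times

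$$p^{-2}\sum_y\Big(\sum_{j>m:\,h(j)=y}X_j\Big)^2.$$

By pairwise independence of the hash and of the sample, this has expectation at most

$$\sum_{j>m}\big((f'_j)^2+\mathbb E\Delta_j^2\big)+\frac{N^2}{B\lambda^3}\le\frac{A^2}m+2\eta.$$

Adding the three cases proves the lemma. ∎

**Proof of Theorem 4.1.** First consider the elements with $\hat f_i\ge T$ or $f_i\ge2T$. If $\hat f_i\ge T$, the error is $e_i$. Otherwise $a_i\in[0,f_i]$ and $e_i\ge f_i/2$. Either way, $f_i\ge T$ and $|a_i-f_i|\le2e_i$.

At most $A/T=O(B/\lambda)$ elements have $f_i\ge T$, and all of them satisfy $i\le N/T=B$. By (2), their expected contribution to (5) is

$$O(B/\lambda)\cdot O(A^2/B^2)=O(\eta).$$

Every other element has $f'_i\le f_i<2T$ and $a_i=\min\{\tilde f_i,2T\}$. For these elements,

$$f_i|a_i-f_i|\le f'_i|\tilde f_i-f'_i|+4T(f_i-f'_i).$$

Lemma C.1 bounds the expected sum of the first terms. The second terms sum to at most $4TN/\lambda^3=4\eta$. This proves (5). Dividing by $N$, and substituting $A=\Theta(N/\log n)$ and $m=\Theta(B\log n/\log\log n)$, gives the theorem. ∎

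## D Lower bounds

**Proof intuition.** An accurate summary must give large estimates to most of the top $k$ elements, but to only a small part of the tail. A fixed vector of estimates achieves this for very few permutations of the names, so many memory states are needed.

**Proof of Theorem 4.2.** Let the memory have $S=\Theta(B\log n)$ bits, and let $\pi(i)$ be the random name of the element of rank $i$. Fix all coins of the algorithm, including those used by queries. They are independent of $\pi$. There are now at most $2^S$ possible vectors of answers.

For an integer $k$ to be chosen below, put

$$\Lambda=\frac1{kf_k}\sum_{j>16k}f_j,$$

and suppose that $\Lambda\ge2^8$. Since $\alpha>1/2$, every $j>16k$ has $f_j\le f_k/2$. We claim that every fixed vector $v$ satisfies

$$\Pr_\pi\Big[\sum_if_i|v_{\pi(i)}-f_i|<kf_k^2/8\Big]\le\Lambda^{-k/8}.\tag{8}$$

Let $U=\{x:v_x\ge3f_k/4\}$ and $\rho=|U|/n$.

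**Case 1: $\rho\le\Lambda^{-1/2}$.** Any $r$ given elements are all mapped into $U$ with probability at most $\rho^r$. So at least half of the top $k$ are mapped into $U$ with probability at most $2^k\rho^{k/2}\le\Lambda^{-k/8}$. Otherwise, at least $k/2$ elements each contribute at least $f_k^2/4$ to the sum in (8).

**Case 2: $\rho>\Lambda^{-1/2}$.** The variable

$$Y=\sum_{j>16k}\frac{f_j}{f_k}\,\mathbf 1[\pi(j)\in U]$$

has mean $\mu=\rho k\Lambda\ge k\sqrt\Lambda$. Its terms lie in $[0,1]$. They are negatively associated, because the indicators form a uniformly permuted fixed vector [14]. The Chernoff bound therefore applies [15] and gives $\Pr[Y\le\mu/2]\le e^{-\mu/8}\le\Lambda^{-k/8}$. If $Y>\mu/2$, the sum in (8) is at least $Yf_k^2/4\ge kf_k^2/8$.

This proves (8). If $k\log\Lambda\ge8(S+1)$, a union bound over the answer vectors shows that the sum is at least $kf_k^2/8$ with probability at least $1/2$. Hence

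$$\mathbb E[\textit{Weighted Error}]\ge\frac{kf_k^2}{16N}=\Omega\left(\frac{A^2k^{1-2\alpha}}{N}\right).$$

It remains to choose $k$. Let $K$ be a sufficiently large integer constant.

- For $\alpha=1$, take $k=\lceil KS/\log\log n\rceil$. Then $k\le n^{1-\varepsilon/2}$ and $\Lambda=\Theta(\log n)$.
- For $\alpha<1$, take $k=KB$. Then $\Lambda=\Omega((n/k)^{1-\alpha})=n^{\Omega(1)}$, and $R_B=O(A^2B^{1-2\alpha})$.

In both cases the two conditions on $\Lambda$ hold for large $n$, and the stated bounds follow. ∎

**Proof of Proposition 5.4.** In the INDEX problem, Alice holds $x\in\{0,1\}^m$ and Bob holds $j\in[m]$. Any one-way protocol in which Bob finds $x_j$ with probability at least $2/3$ uses $\Omega(m)$ bits, even with public coins [16].

Let the algorithm use $S=\Theta(B\log n)$ bits, and take $m=KS\le n$ for a large constant $K$. Put $A=\lceil4n^\alpha\rceil$ and $q=\lfloor A/(4m^\alpha)\rfloor\ge A/(8m^\alpha)$.

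Alice inserts $q$ copies of every $i$ with $x_i=1$ and sends the memory state to Bob. Bob ranks $j$ first, then the rest of $[m]$, and then the remaining elements. He inserts $\lceil A/(2r^\alpha)\rceil$ copies of the element of rank $r$. That element ends with a frequency in $[A/(2r^\alpha),A/r^\alpha]$. Sorting preserves these bounds, so the stream is $\alpha$-Zipfian.

Now $f_j=\lceil A/2\rceil+qx_j$. If $\mathbb E|\hat f_j-f_j|\le q/6$ held for all inputs, Markov's inequality would let Bob recover $x_j$ with probability at least $2/3$. This is impossible for large $K$. Some stream therefore has expected weighted error at least

$$\frac{Aq}{12N}=\Omega\left(\frac{A^2}{N(B\log n)^\alpha}\right).$$

Since $R_B=O(A^2B^{1-2\alpha})$, the proposition follows. ∎
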